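# Convergence rates of bagged greedy trees grown to purity on noiseless multi-class data

Claude

*Autonomous unpublished manuscript*

## Abstract

Breiman's classification forests choose their splits from the labels and grow every tree until its leaves are pure. We derive convergence rates for this procedure when every feature is a candidate at every node. The labels are noiseless, the features have a positive Hölder density, and the dimension $d$ and the number of classes are fixed. We also assume that impurity is visible to some single split, which is weaker than sufficient impurity decrease.

Our main result concerns Gini and entropy splitting. Suppose that every class is convex along the coordinate directions, and that the label combines finitely many rules, each using at most $s$ features and changing boundedly often along each coordinate. Then the trees have $O(n^{1-1/s+\delta})$ leaves with high probability and the forest has expected error $O(n^{-1/s+\delta})$, for every $\delta>0$. All $d$ features may be relevant, and the exponent is minimax optimal.

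These label conditions hold for every partition into convex classes, in particular for every linear multi-class rule, with $s$ the largest number of features in one piece of the boundary. For such problems with $s\ge2$ and $n^{o(1)}$ trees, the error is exactly $n^{-1/s+o(1)}$. For entropy splitting we also obtain the rate $n^{-1/s}$, up to logarithms, without convexity, when only $s$ features are relevant and the boundary has finite Minkowski content.

*Keywords:* Random forests; Classification; Multi-class learning; Greedy trees; Convergence rate

## 1. Introduction

A random forest [6] grows decision trees on bootstrap samples and lets them vote. In classification, each split maximizes the decrease of an impurity such as the Gini index or the entropy [7], and splitting continues until each leaf contains one label. The same labels thus determine the partition and the predictions, down to cells with a single example.

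Gao, Xu and Zhou [13] obtained convergence rates for several simplified classification forests. Their closest model of Breiman's algorithm keeps the purity stopping rule but always halves a longest side. If its trees become pure with a constant number $k_0$ of leaves, they bound its error by $O(\sqrt{k_0\ln n/n})$, for two or more classes. They suggest that label-dependent splits should give faster rates, and leave the analysis of such splits open.

We address this question for noiseless data. The number of leaves cannot be treated as a constant, because it grows polynomially with $n$ as soon as one piece of the class boundary is oblique. The task is to find how fast it grows under greedy splitting.

Throughout, $d$ and the number of classes are fixed, and the features have a positive Hölder density. All features are candidates at every node, so the forest is the bagging case [5] of Breiman's algorithm. We use no sample splitting, balance constraint, depth limit or pruning. The contributions are as follows.

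- We treat labels built from finitely many rules with at most $s$ features each. Under a visibility condition, a bounded crossing condition and convexity along the coordinate directions, Gini and entropy forests have error $O(n^{-1/s+\delta})$ for every $\delta>0$ (Theorem 2). The exponent depends neither on $d$ nor on the visibility constant.
- We verify these conditions for all partitions into convex classes, allowing dependent features. For $s\ge2$ and $n^{o(1)}$ trees the exponent $1/s$ is exact, and the greedy tree is within a factor $n^{\delta}$ of the smallest tree that fits its sample. The simplified forest of [13] has error $\Omega(n^{-1/d})$ on the same problems (Theorem 3).
- For entropy splitting we give a bound in terms of the volume near the class boundary, which needs visibility but no shape assumption (Theorem 1). With independent features it gives the rate $n^{-1/s}$, up to logarithms, for a nonparametric family in $s$ relevant features that includes balls. No classifier has a better exponent on that family (Theorem 4).

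For example, let the label be the index of the largest of the $d$ features. Every feature is relevant, but each piece of the boundary involves only two. A fixed number of greedy trees then has error $n^{-1/2+o(1)}$ in every dimension.

### 1.1. Related work

Biau et al. [1] proved consistency of several randomized classification forests and gave a counterexample for a greedy one. Scornet et al. [19] proved consistency of Breiman's forests in additive regression, and Klusowski and Tian [16] obtained logarithmic rates for greedy trees in additive models.

Polynomial rates are known under the sufficient impurity decrease (SID) condition of Chi et al. [9], which is related to the weak hypothesis assumption of Kearns and Mansour [15]. In [9] and in the sharper bounds of Mazumder and Wang [18], the trees have limited depth and the exponent tends to zero with the SID constant. Xu, Cai and Tan [22] obtained locally adaptive pointwise rates for greedy regression trees, under structural assumptions and with early stopping by impurity decrease. Our trees are fully grown, and our visibility condition holds for oblique boundaries, where Gini SID fails.

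Fiat and Pechyony [12] showed that greedy trees have optimal size for halfspaces on the Boolean cube. Blanc et al. [2,3] gave upper and lower bounds for monotone targets in high dimension. We use the link between influence and correlation from that line of work in Lemma 5.

Minimax rates are known for trees obtained by global optimization [8,20,23]. In particular, Scott and Nowak [20] obtained the rate $n^{-1/d}$ up to logarithms for box-counting boundaries, together with adaptation to irrelevant features. Tan et al. [21] showed that a broad class of single trees cannot exploit additive structure in regression. Theorem 2 shows that greedy trees can exploit a combination of low-dimensional rules in noiseless classification.

Section 2 defines the forest and relates its error to tree size. Sections 3 and 4 give the rates for general and for locally sparse boundaries. Section 5 treats concrete multi-class problems and lower bounds. Section 6 contains the proofs, and Section 7 concludes.

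## 2. Convergence rates between greedy forests and tree sizes

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let the labels lie in $[\tau]=\{1,\dots,\tau\}$ with $\tau\ge2$. Instances have law $\mu$, and the label is a measurable function $y(x)$. Write $K_c=\{x:y(x)=c\}$. The Bayes error is zero, and the error of a classifier $h$ is $R(h)=\mu\{h\ne y\}$.

A *box* $B$ is a product of intervals, with side lengths $\ell_j(B)$ and volume $|B|$. A *$j$-segment* of $B$ is its intersection with a line parallel to the $j$-th axis. A *cut* in direction $j$ divides $B$ into the children $B\cap\{x_j\le t\}$ and $B\cap\{x_j>t\}$.

We observe $n\ge2$ independent examples. Each tree receives $n$ draws with replacement from them, and $P$ denotes the empirical measure of these draws. All results also hold if the original sample is used instead.

Let $\pi,\pi',\pi''$ be the class proportions under $P$ in a box $B$ and its children $B',B''$, and put $u=P(B')/P(B)$. The *gain* of the cut is
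$$G=I(\pi)-uI(\pi')-(1-u)I(\pi''),$$
where $I(\pi)=1-\sum_c\pi_c^2$ (Gini) or $I(\pi)=-\sum_c\pi_c\ln\pi_c$ (entropy). A cut with an empty child has gain zero.

> **Algorithm 1** (greedy tree grown to purity). Fix $\rho\in(0,1]$ and start from the cell $\mathcal X$. If all examples in a cell have the same label, make it a leaf with that label. Otherwise apply any cut whose gain is at least $\rho$ times the largest gain in the cell, and repeat in both children.

Breiman's rule is $\rho=1$. Smaller values allow extra randomization among good cuts. Almost surely, distinct examples differ in every coordinate, so an impure cell always has a cut of positive gain. The forest $f_m$ takes the plurality vote of $m$ identically distributed trees, with ties broken by the smallest label.

**Assumption 1.** The law $\mu$ has a density $f$ with $1/M\le f\le M$ and $|f(x)-f(x')|\le M\|x-x'\|^\alpha$, for some $M\ge1$ and $\alpha\in(0,1]$.

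For $\nu\in\{\mu,P\}$, define the minority mass of a box and the association between a cut and the label by
$$r_\nu(B)=\min_c\nu(B\setminus K_c),\qquad \Delta_\nu=\sum_{c}\Big|\nu(K_c\cap B')-\nu(K_c\cap B)\frac{\nu(B')}{\nu(B)}\Big|.$$
Both children give the same $\Delta_\nu$. We abbreviate $r=r_P(B)$ and $p=r_P(B)/P(B)$.

**Assumption 2** (visibility). There is $\lambda>0$ such that every box $B$ of positive volume has a cut with $\Delta_\mu\ge\lambda r_\mu(B)$.

This excludes exact cancellations such as XOR on the uniform square. It follows from Gini SID, because the population Gini gain is at most $\Delta_\mu/\mu(B)$ (Lemma 6) and the Gini impurity is at least $r_\mu(B)/\mu(B)$. The converse fails. If a line cuts a corner with legs $t$ off the uniform unit square, the impurity has order $t^2$ while every Gini gain is $O(t^3)$. Assumption 2 still holds for halfspaces, by Lemma 5.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,\tau,\rho$ and the constants in the assumptions.

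**Lemma 1.** *There is $C_0=C_0(d,\tau)$ such that, with $\varepsilon=C_0\ln n/n$, the following event $\mathcal E$ has probability at least $1-n^{-2}$: for every box $B$ and class $c$,*
$$\big|\sqrt{P(A)}-\sqrt{\mu(A)}\big|\le\sqrt\varepsilon\qquad\text{for }A\in\{B,\ B\cap K_c,\ B\setminus K_c\}.$$
*On $\mathcal E$, each leaf of a tree that fits the sample misclassifies $\mu$-mass at most $\varepsilon$. Moreover, $R(f_m)$ is at most twice the average error of the trees.*

Thus pure trees with at most $k$ leaves give error $O(k\ln n/n)$. The next lemma controls the bottom of a tree, where the cuts may be driven by sampling noise.

**Lemma 2.** *Almost surely, the subtree below any node $B$ has at most $1+Cn\,r_P(B)\ln n$ leaves.*

Both lemmas are proved in Section 6.1.

## 3. Convergence rates for general class boundaries

Let $Z(w)$ be the set of points of $\mathcal X$ whose open $\ell_\infty$-ball of radius $w$ contains two different labels.

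**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $y$ depends on only $s\ge1$ coordinates. For entropy splitting, every $m\ge1$ and all large $n$,*
$$E[R(f_m)]\le C(\ln n)^3\,\big|Z\big(n^{-1/s}(\ln n)^{C}\big)\big|+2n^{-2}.$$
*In particular, if $|Z(w)|=O(w)$, then $E[R(f_m)]=O(n^{-1/s}(\ln n)^{C})$.*

The proof, in Section 6.2, does not track the decrease of impurity from level to level. It shows that a cut can create a very short side only when the minority mass of the cell is already comparable to its mass near the boundary. This is why $\lambda$ does not enter the exponent.

## 4. Convergence rates for locally sparse class boundaries

With several classes, different parts of the boundary may use different features, and Theorem 1 pays for all of them. We now show that the largest part alone determines the exponent, for both criteria.

**Assumption 3** (sparse rules). Almost everywhere, $y=F(\phi_1,\dots,\phi_J)$ for some function $F$. Each rule $\phi_i$ is measurable, takes finitely many values, and depends only on a set $S_i$ of at most $s$ coordinates. Every axis-parallel line splits into at most $D$ intervals on which $\phi_i$ is constant.

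**Assumption 4** (line convexity). Every class meets every axis-parallel line in an interval, possibly empty.

The sets $S_i$ may overlap and may cover all coordinates. No smoothness or transversality of the rules is required.

Fix $0<\gamma\le\delta<1/10$ and put $\Lambda=n^\gamma$. A node is *heavy* if $r\ge n^{7\delta-1}$, and *light* otherwise. Ancestors of heavy nodes are heavy. A heavy node is *mixed* if $p\ge1/\Lambda$, and *skewed* otherwise.

For a heavy node $A$, let $\mathcal F(A)$ consist of $A$ and its heavy descendants that are reached by cutting mixed nodes only. In the next two lemmas, "large $n$" may depend on $\delta$ and $\gamma$, but the constants do not.

**Lemma 3.** *Under Assumptions 1–3 there is a constant $b$ such that, on $\mathcal E$ and for large $n$, every heavy node $A$ satisfies*
$$\sum_{B\in\mathcal F(A)}|B|^{1-1/s}\le\Lambda^{b}\,|A|^{1-1/s}.$$

Skewed nodes need a different argument, since their gains can be smaller than the uniform error in estimating them. Call the child of smaller $P$-mass the *small child*, and the other the *large child*. A *run* starts at a skewed node and follows large children for as long as they are heavy.

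**Lemma 4.** *Under Assumptions 1 and 4 there is a constant $\kappa>0$ such that the following hold on $\mathcal E$ for large $n$.*

1. *The small child $B'$ of a skewed node $B$ has $P(B')\le p^\kappa P(B)$.*
2. *All nodes of a run are skewed, and a run has at most $(\ln n)^C$ nodes.*

These lemmas are proved in Sections 6.3 and 6.4. They lead to our main result, proved in Section 6.5.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, and use Gini or entropy splitting. For every $\delta>0$ there is a constant $C_\delta$ such that, with probability at least $1-n^{-2}$, Algorithm 1 outputs a tree with at most $C_\delta n^{1-1/s+\delta}$ leaves. For every $m\ge1$,*
$$E[R(f_m)]\le C_\delta\, n^{-1/s+\delta}.$$

The algorithm is not given $s$ or the sets $S_i$, and it has no size parameter to tune. The leaf bound takes the place of the constant $k_0$ assumed in [13, Theorems 4 and 8].

## 5. Exact convergence rates for multi-class learning

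We verify visibility for two families.

**Convex classes.** Every $K_c$ is convex. Examples are linear rules $\arg\max_c(w_c\cdot x+b_c)$, nearest-prototype rules, and oblique decision trees with a different label in each leaf. The features may be dependent.

**Single-crossing labels.** The features are independent and $y=Y(g_1(x_1),\dots,g_d(x_d))$. Each $g_j$ is strictly monotone on each of at most $D$ intervals that partition $[0,1]$. For each $j$ there is an ordering of the classes, which may depend on $j$, in which $Y$ is nondecreasing in its $j$-th argument. Examples are ordinal monotone labels and additive thresholds $\{\sum_jg_j(x_j)>t\}$, including balls.

**Lemma 5.** *Under Assumption 1, both families satisfy Assumption 2 and $|Z(w)|\le Cw$.*

For convex classes, an *interface* is a $(d-1)$-dimensional intersection of the closures of two classes of positive volume. It lies in a hyperplane. Its *order* is the number of nonzero coordinates of the normal vector.

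**Theorem 3.** *Suppose that Assumption 1 holds, that the classes are convex, and that the largest order of an interface is $s\ge1$. Then the conclusions of Theorem 2 hold. If $s\ge2$, the following also hold for large $n$, with constants that may depend on the classes.*

1. *On $\mathcal E$, every axis-parallel tree that fits the sample has at least $c(n/\ln n)^{1-1/s}$ leaves.*
2. *For either criterion, every $\delta>0$ and every $m\le n$, we have $E[R(f_m)]\ge c_\delta\,m^{1-s}n^{-1/s-\delta}$. Hence, if $m=n^{o(1)}$,*
$$\lim_{n\to\infty}\frac{\ln E[R(f_m)]}{\ln n}=-\frac1s.$$
3. *The simplified forest of [13, Algorithm 1] has expected error at least $cn^{-1/d}$, whatever its numbers of trees and leaves.*

For $2\le s<d$, label-dependent splitting therefore improves the exponent on every such problem, as anticipated in [13]. Parts 1–3 concern particular methods, and a learner that knows the boundaries are flat can do better. On the second family, no learner can improve the exponent.

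**Theorem 4.** *Under Assumption 1, for single-crossing labels that depend on $s\ge1$ coordinates, entropy splitting gives $E[R(f_m)]=O(n^{-1/s}(\ln n)^C)$ for every $m$. Conversely, let $\mu$ be uniform. For every learning algorithm and every $n\ge2$, some binary label that is monotone in $x_1,\dots,x_s$, and ignores the other coordinates, forces expected error at least $n^{-1/s}/(16s)$.*

The labels in the lower bound satisfy Assumptions 2–4 with constants depending only on $d$. So the exponent in Theorem 2 is also minimax optimal. The proofs are in Sections 6.6–6.8.

## 6. Proofs

We first record consequences of $\mathcal E$. For each set $A$ in Lemma 1,
$$P(A)\le2\mu(A)+2\varepsilon,\qquad\mu(A)\le2P(A)+2\varepsilon. \tag{1}$$
The two masses are within a factor of two if either is at least $16\varepsilon$. The same holds for $r_P(B)$ and $r_\mu(B)$. If $A$ contains an example, then $\mu(A)\le C(\ln n)P(A)$.

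The signed terms in $\Delta_\nu$ sum to zero. Hence $\Delta_\nu$ is at most twice the sum of their absolute values over all classes but one. We use this repeatedly, omitting a majority class.

**Lemma 6.** *Write $\bar\Delta=\Delta_P/P(B)$. Every cut of an impure box satisfies*
$$\bar\Delta^2/\tau\le G\le\bar\Delta\quad\text{(Gini)},\qquad \bar\Delta^2/(2p)\le G\le(1+\ln n)\bar\Delta\quad\text{(entropy)}.$$
*The Gini bounds also hold with $\mu$ in place of $P$. On $\mathcal E$, if $r\ge\varepsilon$, then $|\Delta_P-\Delta_\mu|\le20\tau\sqrt{\varepsilon r}$.*

**Proof.** For Gini, $G=u(1-u)\|\pi'-\pi''\|_2^2$ and $\bar\Delta=u(1-u)\|\pi'-\pi''\|_1$, which gives both bounds.

For entropy, $G$ is the mutual information between the label and the side of the cut. Let $\theta_c$ be the fraction of class $c$ that goes to $B'$. Pinsker's inequality gives $G\ge2\sum_c\pi_c(\theta_c-u)^2$. The minority classes have total weight $p$ and satisfy $\sum\pi_c|\theta_c-u|\ge\bar\Delta/2$. The lower bound follows by Cauchy–Schwarz.

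For the upper bound, keep only the terms of the mutual information whose joint probability $v$ exceeds the product probability $v'$. Each satisfies
$$v\ln(v/v')\le(v-v')(1+\ln(v/v')),\qquad v/v'\le n,$$
and their differences $v-v'$ sum to $\bar\Delta$.

Finally, on $\mathcal E$, the masses of a minority class in $B$ and in $B'$ are each estimated within $3\sqrt{\varepsilon r}$. Also
$$\Big|\frac{P(B')}{P(B)}-\frac{\mu(B')}{\mu(B)}\Big|\le4\sqrt{\varepsilon/P(B)}.$$
So each signed minority term changes by at most $10\sqrt{\varepsilon r}$. The majority term is minus their sum. □

**Lemma 7.** *Suppose that Assumption 1 holds. Let $V$ be the union of the $j$-segments of $B$ on which $y$ is not almost everywhere constant. Every cut of $B$ in direction $j$ satisfies*
$$\Delta_\mu\le2\mu(V)+4M^2\ell_j(B)^\alpha\, r_\mu(B).$$

**Proof.** Conditional on any $j$-segment, the probability of $B'$ is within $M^2\ell_j(B)^\alpha$ of $|B'|/|B|$. It is therefore within $2M^2\ell_j(B)^\alpha$ of $u_\mu=\mu(B')/\mu(B)$.

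The signed term for class $c$ is $\int_{K_c\cap B}(\mathbb 1_{B'}-u_\mu)\,d\mu$. Segments in $V$ contribute at most $\mu(K_c\cap V)$ in absolute value. The others contribute at most $2M^2\ell_j(B)^\alpha\mu(K_c\cap B)$. Sum over the minority classes and double. □

### 6.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use the relative Vapnik–Chervonenkis inequality [4, Theorem 5.1]. Let a family of sets have shatter coefficient $\mathcal S(2n)$ on $2n$ points, and let $\nu_n$ be the empirical measure of $n$ draws from $\nu$. With probability at least $1-\xi$, all sets of the family satisfy
$$|\nu_n(A)-\nu(A)|\le2\sqrt{\max\{\nu_n(A),\nu(A)\}\ln(8\mathcal S(2n)/\xi)/n}.$$
Our family has $\mathcal S(2n)\le(2\tau+1)(2n+1)^{2d}$. Apply the inequality with $\xi=1/(2n^2)$ to the original sample, and then conditionally to the bootstrap sample. Since $|\sqrt v-\sqrt{v'}|\le|v-v'|/\sqrt{\max(v,v')}$, this gives $\mathcal E$.

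A leaf $B$ with label $c$ has $P(B\setminus K_c)=0$, so $\mu(B\setminus K_c)\le\varepsilon$. If the plurality vote is wrong at $x$, at least half of the trees are wrong at $x$. □

**Proof of Lemma 2.** Let $K$ be a majority class of $B$, and assume $r>0$. The nodes below $B$ that contain an example outside $K$ form a subtree with at most $nr$ leaves. This subtree consists of at most $2nr$ unbranched chains, and every other node is a leaf attached to it. It suffices to show that each chain has length $O(\ln n)$.

Along a chain, every cut removes only examples of class $K$, from one of the $2d$ faces. We use a quantitative form of the boundary-point argument of Fayyad and Irani [11]. The number of examples times their impurity is a concave function of the class counts. So the gain from removing $\sigma$ examples of class $K$ is convex in $\sigma$ and vanishes at zero.

Let $\sigma^*$ be the number of examples between the chosen face and the first example outside $K$. Removing all of them is an available cut. Since the chosen gain is positive and at least $\rho$ times that of this cut, convexity gives $\sigma\ge\rho\sigma^*$. No face has its value of $\sigma^*$ increase along the chain. Each face is therefore used at most $1+\rho^{-1}\ln n$ times. □

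### 6.2. Proof of Theorem 1

Work on $\mathcal E$ and write $L=\ln n$. Put $w_j=w$ for the relevant coordinates and $w_j=L^{-2/\alpha}$ for the others. Let $h_j=w_j/L^2$, and choose $w$ so that $\prod_jh_j=L^3\varepsilon$. For large $n$ we have $w\le n^{-1/s}L^C\le L^{-2/\alpha}$. Write $Z=Z(w)$.

Descend from the root. Stop at a node if $r<L^3\varepsilon$, or if its cut creates a child with $\ell_j<h_j$ for some $j$. The stopping nodes partition $\mathcal X$, and each has all sides $\ell_j\ge h_j$. We claim that a stopping node $B$ on which $y$ is not constant satisfies
$$r+1/n\le CL\,\mu(B\cap Z). \tag{2}$$

Such a box contains arbitrarily close points with different labels. The points of $B$ within distance $h_j$ of one of them, in each coordinate $j$, belong to $Z$. Hence $\mu(B\cap Z)\ge L^3\varepsilon/M$. This proves (2) when $r<L^3\varepsilon$.

Now let $r\ge L^3\varepsilon$. By Assumption 2 and Lemma 6, some cut has $\Delta_P\ge\lambda r/4$, and hence gain at least $cp$. So the chosen cut has $\Delta_P\ge cr/L$. Since $\sqrt{\varepsilon r}\le rL^{-3/2}$, it also has
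$$\Delta_\mu\ge cr/L. \tag{3}$$
Let $j$ be its direction, and let $B'$ be a child with $\ell_j(B')<h_j$. We show that
$$\Delta_\mu\le2\mu(B\cap Z)+4M^2L^{-2}r_\mu(B). \tag{4}$$

If $\ell_j(B)<w_j$, then (4) follows from Lemma 7, because $V\subseteq Z$.

If $\ell_j(B)\ge w_j$, let $K$ be a $\mu$-majority class of $B$. Every $j$-segment that meets $B'\setminus(K\cup Z)$ contains a length at least $w_j$ of $B\setminus K$. Consequently
$$\mu(B'\setminus K)\le\mu(B\cap Z)+M^2L^{-2}r_\mu(B),\qquad \mu(B')/\mu(B)\le M^2L^{-2}.$$
Bounding each minority term of $\Delta_\mu$ by the sum of its two parts gives (4).

For large $n$, inequalities (3) and (4) imply (2).

The tree makes no error in a stopping node on which $y$ is constant. In any other stopping node, Lemmas 1 and 2 bound its error by
$$\varepsilon(1+CnrL)\le CL^3\mu(B\cap Z).$$
Sum over the stopping nodes and apply Lemma 1. □

### 6.3. Proof of Lemma 3

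For large $n$, heavy nodes have volume at least $1/n$, so all their sides are at least $1/n$. Let $\mathrm{Inf}_{ij}(B)$ be the fraction of $j$-segments of $B$ on which $\phi_i$ is not almost everywhere constant. Put $a=4/\alpha$.

**Step 1: cuts of mixed nodes.** Suppose that a mixed node $B$ is cut in direction $j$. We claim that

- (a) both children have volume at least $\Lambda^{-a}|B|$;
- (b) either $\ell_j(B)\ge\Lambda^{-a}$, or $\mathrm{Inf}_{ij}(B)\ge\Lambda^{-a}$ for some $i$ with $j\in S_i$.

By Assumption 2 and Lemma 6, some cut has $\bar\Delta\ge c/\Lambda$ and gain at least $c/\Lambda^2$. So the chosen cut has $\bar\Delta\ge c/(\Lambda^2\ln n)$. Since $\sqrt{\varepsilon/P(B)}=o(\Lambda^{-3})$, it has $\Delta_\mu\ge\Lambda^{-3}\mu(B)$.

Claim (a) follows because $\Delta_\mu\le2\mu(B')$ for either child $B'$. Claim (b) follows from Lemma 7, because $|V|\le|B|\sum_{i:\,j\in S_i}\mathrm{Inf}_{ij}(B)$.

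**Step 2: where short sides can occur.** For a dyadic box $Q$, let $Q^*$ be its concentric triple, intersected with $\mathcal X$. For $j\in S_i$ and $w>0$, let $E_{ij}(w)$ be the union of the dyadic boxes $Q$ such that

- all sides of $Q$ are at least $1/n$, and those outside $S_i$ equal $[0,1]$;
- $\ell_j(Q)\le w$;
- $\mathrm{Inf}_{ij}(Q^*)\ge6^{-d}\Lambda^{-a}$.

Membership in $E_{ij}(w)$ depends only on the coordinates in $S_i$.

Fix the side lengths of $Q$. A line in direction $j$ meets one column of such boxes, and their triples have a common cross-section. Each breakpoint of $\phi_i$ on a line lies in the interior of at most three tripled intervals. Thus the influences $\mathrm{Inf}_{ij}(Q^*)$ in the column sum to at most $3D$, and at most $3D6^d\Lambda^a$ of its boxes qualify. There are at most $(1+\log_2n)^d$ choices of side lengths. For large $n$, therefore,
$$E_{ij}(w)\text{ meets every line in direction $j$ in length at most }\Lambda^{a+1}w. \tag{5}$$

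If $B$ is heavy and $\mathrm{Inf}_{ij}(B)\ge\Lambda^{-a}$, then
$$B\subseteq E_{ij}(2\ell_j(B)). \tag{6}$$
To see this, take $x\in B$. Let $Q$ be the dyadic box containing $x$ with sides in $[\ell_k(B),2\ell_k(B))$ for $k\in S_i$, and full sides otherwise. Then $Q^*\supseteq B$, and its sides in $S_i$ are at most six times those of $B$. As $\phi_i$ ignores the other coordinates, $\mathrm{Inf}_{ij}(Q^*)\ge6^{-d}\mathrm{Inf}_{ij}(B)$.

**Step 3: types of nodes.** Let $B\in\mathcal F(A)$. Round $\ell_j(B)$ up to a power of two $w_j$, and put $z_j=w_j/\ell_j(A)\le2$.

Call $j$ *free* if $\ell_j(B)\ge\Lambda^{-2a}\ell_j(A)$. In that case set $S(j)=\{j\}$ and $E(j)=\mathcal X$.

If $j$ is not free, let $\tilde B$ be the last node cut in direction $j$ on the path from $A$ to $B$. By (a),
$$\ell_j(\tilde B)\le\Lambda^a\ell_j(B)<\Lambda^{-a}.$$
By (b) and (6), there is a rule $i$ with $j\in S_i$ and $B\subseteq E_{ij}(2\Lambda^aw_j)$. Set $S(j)=S_i$ and $E(j)=E_{ij}(2\Lambda^aw_j)$.

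In both cases $B\subseteq E(j)$, and $E(j)$ depends only on the coordinates in $S(j)$. Also, $E(j)$ occupies at most a fraction $\Lambda^{2a+2}z_j$ of every $j$-segment of $A$. This is trivial for free $j$ and follows from (5) otherwise.

The *type* of $B$ records the numbers $w_j$, the free directions and the chosen rules. For large $n$ there are at most $\Lambda$ types.

**Step 4: the volume available to one type.** Fix a type and put $v=\prod_j(z_j/2)$. Its nodes have volumes between $v|A|$ and $2^dv|A|$.

Choose $j_1$ to minimize $z_j$. Choose $j_2$ to minimize $z_j$ outside $S(j_1)$, then $j_3$ outside $S(j_1)\cup S(j_2)$, and so on, until $S(j_1),\dots,S(j_k)$ cover $[d]$. Step $l$ covers at most $s$ new coordinates, and $j_l$ has the smallest $z_j$ among them. Since $z_j/2\le1$,
$$\prod_{l=1}^kz_{j_l}\le2^dv^{1/s}.$$
The sets $E(j_1),\dots,E(j_{l-1})$ do not depend on $x_{j_l}$. Integrating successively in $x_{j_k},x_{j_{k-1}},\dots,x_{j_1}$ gives
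$$\Big|A\cap\bigcap_{l=1}^kE(j_l)\Big|\le2^d\Lambda^{(2a+2)d}\,v^{1/s}|A|. \tag{7}$$

All nodes of the type lie in this set. By (a), each mixed cut multiplies the volume by at most $1-\Lambda^{-a}$. So a point lies in at most $1+d\Lambda^a$ nodes of the type, and their total volume is at most $1+d\Lambda^a$ times the right side of (7).

Divide by $(v|A|)^{1/s}\le|B|^{1/s}$ and sum over the types. This proves the lemma with $b=(2a+2)d+a+2$. □

### 6.4. Proof of Lemma 4

Let $B$ be skewed, with empirical majority class $K$. For a child $B'$ of any cut, put
$$u=P(B')/P(B),\qquad\theta=P(B'\setminus K)/P(B\setminus K).$$

**Step 1: a thin slab holds much of the minority.** Rescale $B$ to the unit cube. Let $q$ be the volume of $B\setminus K$ after rescaling, so that $cp\le q\le Cp$. Put $\zeta=2q^{1/d}$, and let $W$ be the part of $B\setminus K$ at distance more than $\zeta$ from every face.

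Take $x\in W$ and a direction $j$. By Assumption 4, the $j$-segment through $x$ avoids $K$ on one whole side of $x$. So the projection of $W$ along direction $j$ has measure at most $q/\zeta$.

The Loomis–Whitney inequality [17] bounds $|W|^{d-1}$ by the product of the measures of the $d$ projections. Hence $|W|^{d-1}\le(q/\zeta)^d=2^{-d}q^{d-1}$, and $|W|\le q/2$. One of the $2d$ end slabs of width $\zeta$ therefore contains minority volume at least $q/(4d)$. Since $B$ is heavy, Assumption 1 and $\mathcal E$ show that the corresponding cut has
$$\theta\ge c,\qquad u\le Cp^{1/d}. \tag{8}$$

**Step 2: the chosen cut is thin.** For Gini, $G=\frac u{1-u}\|\pi'-\pi\|_2^2$. The majority coordinate of $\pi'-\pi$ has absolute value $p|\theta/u-1|$, and the remaining coordinates have norm at most $p(\theta/u+1)$. Thus
$$\frac{(\theta-u)^2}{u}\le\frac G{p^2}\le\frac{4\theta^2}u+2. \tag{9}$$
The lower bound holds for either child, and the upper bound holds when $u\le1/2$. Comparison with (8) shows that the small child of the chosen cut has $\theta^2/u\ge cp^{-1/d}$.

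For entropy, first merge the minority classes. By the chain rule, this lowers $G$ by at most $p\ln2$. The merged gain is $p\,\mathrm{KL}(\theta\|u)$ plus a nonnegative majority term, where $\mathrm{KL}$ is the divergence between Bernoulli laws. The majority term is at most $(1-p)\ln\frac1{1-p}\le p$. For $u\le1/2$ this gives
$$\big|G/p-\theta\ln(1/u)\big|\le3.$$
Comparison with (8) shows that the chosen small child has $\theta\ln(1/u)\ge c\ln(1/p)$. Hence $u\le p^c$. Since $u\ge\theta p$, we also have $\theta\ln(1/u)\le\theta\ln(1/p)+1$, so $\theta\ge c/2$ for large $n$.

For both criteria, there is thus a constant $\kappa>0$ such that the chosen small child satisfies
$$u\le\theta p^\kappa. \tag{10}$$
This proves part 1. The large child has a fraction $p(1-\theta)/(1-u)\le p$ of examples outside $K$. So a run stays skewed and keeps the same majority class.

**Step 3: a run loses little volume.** Each step of a run multiplies the minority mass by $1-\theta$, and that mass stays above $1/n$. So the values of $\theta$ along a run sum to at most $1+\ln n$. For entropy, each is at least a constant, and part 2 follows.

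By (10), the values of $u$ sum to $o(1)$. All nodes of the run, and their large children, therefore have volume at least a constant times that of the first node. As these boxes are nested, their corresponding sides and cross-sections are also comparable.

**Step 4: two inequalities for Gini runs.** Fix one face, say the lower face in direction $j$. Let $A_1,\dots,A_k$ be the small children removed from that face during the run, in order, and let $B_1,\dots,B_k$ be their parents. The $j$-sides of the $A_l$ are consecutive intervals. Put
$$\sigma_l=nP(A_l),\qquad t_l=nP(A_l\setminus K),\qquad q_l=t_l/\sigma_l.$$
By (10), $1\le t_l\le\sigma_l\le n$, and $q_l$ is at least the minority fraction of $B_l$. We claim that, with $\Gamma=C(\ln n)^2$, all $i\le l$ satisfy
$$\frac{(t_i+\dots+t_l)^2}{\sigma_i+\dots+\sigma_l}\le\Gamma\,\frac{t_i^2}{\sigma_i}, \tag{11}$$
$$t_l\le\Gamma(q_i\sigma_l+1). \tag{12}$$

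For (11), consider the end slab of $B_i$ that extends to the far side of $A_l$. It contains at least $t_i+\dots+t_l$ minority examples. Its volume is at most $C(|A_i|+\dots+|A_l|)$ by Step 3. By (1), it contains at most $C(\ln n)(\sigma_i+\dots+\sigma_l)$ examples in all.

By (9), any child of any cut of $B_i$ has $\theta^2/u\le2G/p^2+2$. This is at most a constant times the value of $\theta^2/u$ for $A_i$, because the cut producing $A_i$ is within a factor $\rho$ of optimal and that value exceeds one. Within $B_i$, the quantity $\theta^2/u$ is proportional to the squared minority count divided by the total count. This proves (11).

For (12), assume $i<l$ and take a $j$-segment of $B_i$ that meets $A_l\setminus K$ at a point $x$. By Assumption 4, it avoids $K$ either everywhere below $x$ or everywhere above $x$.

- In the first case it avoids $K$ throughout $A_i$. The fraction of such segments is at most $|A_i\setminus K|/|A_i|\le C(\ln n)q_i$. The last inequality follows from $\mathcal E$ if $\sigma_i\ge16n\varepsilon$. Otherwise it follows from $q_i\ge1/(16n\varepsilon)$.
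- In the second case it avoids $K$ on a constant fraction of its length, by Step 3. The fraction of such segments is at most $C|B_i\setminus K|/|B_i|\le Cq_i$.

Since the cross-sections are comparable, $|A_l\setminus K|\le C(\ln n)q_i|A_l|$. Applying (1) to $A_l$ and $A_l\setminus K$ gives (12).

**Step 5: counting the cuts.** The running minimum of $q_l$ lies in $[1/n,1]$. Split the indices into at most $1+\log_2n$ consecutive stretches, in each of which this minimum stays in a dyadic interval $[q,2q)$. Call an index $l$ *major* if $t_l\ge2\Gamma$, and *minor* otherwise.

Within a stretch, every $q_l$ is at least $q$. By (12), a major index has $q_l\le4\Gamma q$. Let $U_l$ be the sum of the $t_i$ from index $l$ to the end of the stretch. For a major index, (11) gives
$$qU_l\le\Gamma t_lq_l\le4\Gamma^2q\,t_l.$$
So each major index removes at least a fraction $1/(4\Gamma^2)$ of the remaining sum. A stretch therefore has at most $1+4\Gamma^2\ln n$ major indices.

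Now let $i$ be minor, and suppose that $\sigma_i,\dots,\sigma_{i+h-1}$ are all at most $2\sigma_i$. Then (11) gives $h\le8\Gamma^3$. Thus, within $8\Gamma^3$ steps of any minor index, either the list ends or some $\sigma_l$ exceeds $2\sigma_i$. Since $1\le\sigma_l\le n$, a block of consecutive minor indices has length at most $8\Gamma^3(1+\log_2n)$.

It follows that $k\le C\Gamma^5(\ln n)^3$. Summing over the $2d$ faces proves part 2 for Gini. □

### 6.5. Proof of Theorem 2

Work on $\mathcal E$, fix $\delta<1/10$, and take $n$ large.

For a given $\gamma\in(0,\delta]$, call a step from a skewed node to its small child an *exit*. Let $e_\gamma(B)$ be the number of exits on the path from the root to $B$. Let $W_e$ be the sum of $|B|^{1-1/s}$ over the heavy nodes with $e_\gamma(B)=e$.

After an exit to a node $A$, a path through heavy nodes stays in $\mathcal F(A)$ until it meets a skewed node. It then follows a run until its next exit. The same holds from the root. A run has at most $\Lambda$ nodes by Lemma 4, and none is larger than its first node. Each skewed node has just one small child. Lemma 3 therefore gives
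$$W_0\le\Lambda^{b+1},\qquad W_{e+1}\le\Lambda^{b+1}W_e.$$
Heavy nodes have volume at least $1/n$, so
$$\#\{B\text{ heavy}:e_\gamma(B)=e\}\le n^{1-1/s+(b+1)\gamma(e+1)}. \tag{13}$$

A single value of $\gamma$ is not enough, because $e$ can have order $1/\gamma$. We choose the threshold separately for each node. Let $T=\lceil1/\delta\rceil$ and $\gamma_k=2^{-k}\delta$ for $k\in[T]$, and take $n$ large enough for all these values.

Fix a heavy node $B$. Write the minority fractions of the nodes at which its path exits, for the threshold $\gamma_T$, as $n^{-\beta_1},n^{-\beta_2},\dots$. By Lemma 4, the $i$-th exit multiplies the $P$-mass by at most $n^{-\kappa\beta_i}$. Since $P(B)\ge1/n$, we have $\sum_i\beta_i\le1/\kappa$. Hence
$$\sum_{k=1}^T\gamma_k\,e_{\gamma_k}(B)=\sum_i\ \sum_{k:\,\gamma_k<\beta_i}\gamma_k\le2\sum_i\beta_i\le\frac2\kappa.$$
So some $k$ satisfies $\gamma_ke_{\gamma_k}(B)\le2\delta/\kappa$.

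The number of pairs $(k,e)$ with $\gamma_ke\le2\delta/\kappa$ does not depend on $n$. Summing (13) over these pairs bounds the number of heavy nodes by $C_\delta n^{1-1/s+C\delta}$.

Every leaf lies in the subtree of a light node that is either the root or a child of a heavy node. By Lemma 2, each such subtree has at most $Cn^{7\delta}\ln n$ leaves. The whole tree thus has at most $C_\delta n^{1-1/s+C\delta}$ leaves, where $C$ does not depend on $\delta$.

Rescaling $\delta$ gives the leaf bound, and Lemma 1 gives the error bound. Small values of $n$ are absorbed into $C_\delta$. □

### 6.6. Proof of Lemma 5

Fix a box $B$, rescale it to the unit cube, and condition all probabilities on it. Put $p_\mu=r_\mu(B)/\mu(B)$, and assume $p_\mu>0$.

**Visibility for convex classes.** Let $K$ and $K'$ be the two most probable classes. Their probabilities are at least $1/\tau$ and $p_\mu/\tau$. Choose an affine function $\psi(x)=w\cdot x-w_0$, with $\|w\|_\infty=1$, that is nonnegative on $K$ and nonpositive on $K'$.

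The slab $\{0\le\psi\le\zeta\}$ has volume at most $\zeta$, so its probability given $K$ is at most $\tau M^2\zeta$. Taking $\zeta=1/(2\tau M^2)$ gives
$$E[\psi\mid K]-E[\psi\mid K']\ge1/(4\tau M^2).$$
The conditional means of some coordinate therefore differ by at least $1/(4d\tau M^2)$. So do its two conditional distribution functions at some threshold. For the cut at that threshold,
$$\frac{\Delta_\mu}{\mu(B)}\ge\Pr[K']\,\big|\Pr[B'\mid K]-\Pr[B'\mid K']\big|\ge\frac{p_\mu}{4d\tau^2M^2}.$$

**Visibility for single-crossing labels.** Let $X^{(j)}$ be obtained from $X$ by resampling coordinate $j$. The Efron–Stein inequality [10] states that $\operatorname{Var}h(X)\le\frac12\sum_jE(h(X)-h(X^{(j)}))^2$. Applying it to the class indicators and summing gives
$$p_\mu\le1-\sum_c\Pr[K_c]^2\le\sum_j\Pr[y(X)\ne y(X^{(j)})].$$
So there are a coordinate $j$ and an upper set of classes in the $j$-th ordering whose indicator $H$ changes under resampling with probability at least $p_\mu/(d\tau)$.

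Let $U$ be the probability integral transform of $g_j(X_j)$, which is uniform on $[0,1]$. Given the other coordinates, $H=\mathbb 1\{U>\vartheta\}$ almost surely for some $\vartheta$. The probability of a change is $2E[\vartheta(1-\vartheta)]$, while $\operatorname{Cov}(H,U)=E[\vartheta(1-\vartheta)]/2$.

Since $U=\int_0^1\mathbb 1\{U>v\}\,dv$, some $v$ has $\operatorname{Cov}(H,\mathbb 1\{U>v\})\ge p_\mu/(4d\tau)$. The event $\{U>v\}$ is a union of at most $D$ intervals in $x_j$. Thus one of at most $2D$ cuts has $\Delta_\mu/\mu(B)\ge p_\mu/(8d\tau D)$.

**The boundary neighborhood.** Take $D=1$ for convex classes. For $w\le1$, consider the grid of closed cubes of side $1/\lceil1/w\rceil$. At most $Cw^{1-d}$ cubes meet a hyperplane on which some $g_j$ has a breakpoint.

In any other cube, each class meets each axis-parallel segment in an interval. If all vertices of such a cube have the same label, induction on its faces shows that the label is constant on it. Each grid line has at most $\tau D$ edges whose endpoints have different labels. So the label is nonconstant on at most $Cw^{1-d}$ cubes. Every point of $Z(w)$ is within distance $w$ of one of them, which gives $|Z(w)|\le Cw$. □

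### 6.7. Proof of Theorem 3

Separate each pair of classes of positive volume by a hyperplane. Since the classes cover $\mathcal X$, each agrees up to a null set with the polytope cut out by its separating halfspaces. Each facet of this polytope that is not in the boundary of $\mathcal X$ contains an interface.

Hence $y$ is almost everywhere a function of the halfspace indicators of the interfaces. Assumption 3 holds with $J\le\tau^2$ and $D=2$. Assumption 4 is immediate, and Lemma 5 gives Assumption 2. So Theorem 2 applies.

Now let $s\ge2$. Choose a box $N$, centered on an interface of order $s$, in which two classes occupy the two sides of the hyperplane $H$ of that interface. Number the coordinates so that the normal of $H$ is supported on $1,\dots,s$. Projection along any of these $s$ axes multiplies areas in $H$ by a positive constant.

**Part 1.** Let $B$ be a leaf whose trace $B\cap N\cap H$ has area $A>0$. Let $B^\circ$ be the smallest closed box containing this trace.

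Rescale and reflect $B^\circ$ to the unit cube, so that $H=\{\sum_jv_jx_j=v_0\}$ with all $v_j\ge0$. Since $H$ meets every face, $v_0\ge\max_jv_j$. One side of $H$ therefore contains the simplex $\{\sum_jx_j\le1\}$, and the same argument applies at the opposite corner. So each of the two classes occupies at least a fraction $1/d!$ of $B^\circ$.

On $\mathcal E$, Lemma 1 gives $|B^\circ|\le C\varepsilon$. Projecting the trace along axis $j\le s$ gives $cA\le|B^\circ|/\ell_j(B^\circ)$, that is,
$$\ell_j(B^\circ)\le C\varepsilon/A\qquad(j\le s). \tag{14}$$
Projecting along axis 1 now gives $A\le C(\varepsilon/A)^{s-1}$, so $A\le C\varepsilon^{1-1/s}$. The traces cover $N\cap H$, which proves part 1.

**Part 2.** Consider the points of the trace of $B$ whose first coordinate is within $\zeta$ of an endpoint of the first side of $B\cap N$. By projection along axis 2 and (14), their area is at most
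$$\min\{A,\ C\zeta(\varepsilon/A)^{s-2}\}\le C(\zeta\varepsilon^{s-2})^{1/(s-1)}.$$

With probability at least $1-m/n^2\ge1/2$, the event $\mathcal E$ holds for all $m$ trees. By the proof of Theorem 2, they then have at most $k=C_\delta mn^{1-1/s+\delta}$ leaves in total. Take $\zeta=ck^{1-s}\varepsilon^{2-s}$ with $c$ small. The points just described, over all leaves, cover at most half of $N\cap H$.

Through each remaining point, the segment of half-length $\zeta$ in direction 1 lies in $N$ and within one leaf of every tree. The forest is constant on this segment, so it is wrong on half of it. Hence
$$R(f_m)\ge c\zeta\ge c_\delta\,m^{1-s}n^{-1/s-s\delta}.$$
Rescaling $\delta$ proves the lower bound. The limit follows by combining it with Theorem 2.

**Part 3.** Let $w$ be the largest power of two with $w^d\le1/(2Mn)$. Each dyadic cube of side $w$ is empty with probability at least $1/2$.

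The simplified tree always halves a longest side. So it can subdivide such a cube only after the cube has appeared as a node, and it never cuts an empty node. The simplified forest is therefore constant on every empty cube.

Since $s\ge2$, the first coordinate has a bounded density on $N\cap H$. Hence, for a small constant $c$, at least half of the points of $N\cap H$ are centers of a segment of half-length $cw$ in direction 1 that lies in $N$ and in one dyadic cube. With probability at least $1/2$, the forest is wrong on half of such a segment. Its expected error is thus at least $cn^{-1/d}$. □

### 6.8. Proof of Theorem 4

The upper bound follows from Theorem 1 and Lemma 5.

The lower bound uses the standard antichain construction for monotone functions, as in [14]. Put $k=\lceil n^{1/s}\rceil$ and divide $[0,1]^s$ into $k^s$ equal cubes, indexed by $[k]^s$. Some value of the index sum is shared by at least $k^{s-1}/s$ cubes.

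Give label 1 to the cubes with a smaller sum and label 2 to those with a larger sum. Label the cubes at the chosen level by independent fair coins. Every resulting label function is monotone.

Each of the randomly labeled cubes contains no example with probability at least $(1-1/n)^n\ge1/4$. On an empty cube, any algorithm errs with probability $1/2$ over the coin. The average error is therefore at least $1/(8sk)\ge n^{-1/s}/(16s)$, and some outcome of the coins attains at least this value. □

## 7. Conclusion

We have bounded the size and error of bagged greedy trees that are grown until their leaves are pure. For noiseless labels under Assumptions 1–4, the exponent is governed by the number of features in one piece of the class boundary. It is minimax optimal over this class of problems. For convex classes with an oblique interface and $n^{o(1)}$ trees, it is the exact exponent of each individual problem.

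The results do not cover feature subsampling, label noise, problems that violate visibility, or growing dimension. We also do not know whether polynomially many trees can improve the exponent on a fixed convex problem, or whether the factor $n^\delta$ in Theorem 2 can be replaced by a power of $\ln n$.

## References

[1] G. Biau, L. Devroye, G. Lugosi, Consistency of random forests and other averaging classifiers, J. Mach. Learn. Res. 9 (2008) 2015–2033.

[2] G. Blanc, J. Lange, L.-Y. Tan, Top-down induction of decision trees: rigorous guarantees and inherent limitations, in: Innovations in Theoretical Computer Science, 2020, arXiv:1911.07375.

[3] G. Blanc, J. Lange, L.-Y. Tan, Provable guarantees for decision tree induction: the agnostic setting, in: International Conference on Machine Learning, 2020, arXiv:2006.00743.

[4] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005) 323–375.

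[5] L. Breiman, Bagging predictors, Mach. Learn. 24 (1996) 123–140.

[6] L. Breiman, Random forests, Mach. Learn. 45 (2001) 5–32.

[7] L. Breiman, J. Friedman, R. Olshen, C. Stone, Classification and Regression Trees, Wadsworth, 1984.

[8] S. Chatterjee, S. Goswami, Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees, Ann. Stat. 49 (2021) 2531–2551.

[9] C.-M. Chi, P. Vossler, Y. Fan, J. Lv, Asymptotic properties of high-dimensional random forests, Ann. Stat. 50 (2022) 3415–3438.

[10] B. Efron, C. Stein, The jackknife estimate of variance, Ann. Stat. 9 (1981) 586–596.

[11] U. Fayyad, K. Irani, On the handling of continuous-valued attributes in decision tree generation, Mach. Learn. 8 (1992) 87–102.

[12] A. Fiat, D. Pechyony, Decision trees: more theoretical justification for practical algorithms, in: Algorithmic Learning Theory, 2004, pp. 156–170.

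[13] W. Gao, F. Xu, Z.-H. Zhou, Towards convergence rate analysis of random forests for classification, Artif. Intell. 313 (2022) 103788.

[14] Q. Han, T. Wang, S. Chatterjee, R. Samworth, Isotonic regression in general dimensions, Ann. Stat. 47 (2019) 2440–2471.

[15] M. Kearns, Y. Mansour, On the boosting ability of top-down decision tree learning algorithms, J. Comput. Syst. Sci. 58 (1999) 109–128.

[16] J. Klusowski, P. Tian, Large scale prediction with decision trees, J. Am. Stat. Assoc. 119 (2024) 525–537.

[17] L. Loomis, H. Whitney, An inequality related to the isoperimetric inequality, Bull. Am. Math. Soc. 55 (1949) 961–962.

[18] R. Mazumder, H. Wang, On the convergence of CART under sufficient impurity decrease condition, in: Advances in Neural Information Processing Systems 36, 2023, arXiv:2310.17114.

[19] E. Scornet, G. Biau, J.-P. Vert, Consistency of random forests, Ann. Stat. 43 (2015) 1716–1741.

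[20] C. Scott, R. Nowak, Minimax-optimal classification with dyadic decision trees, IEEE Trans. Inf. Theory 52 (2006) 1335–1353.

[21] Y.S. Tan, A. Agarwal, B. Yu, A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds, in: Artificial Intelligence and Statistics, 2022, arXiv:2110.09626.

[22] Z. Xu, Y. Cai, Y.S. Tan, On stopping rules and spatial adaptation for CART, arXiv:2608.15649, 2026.

[23] Z. Xu, S. Ghosh, Y.S. Tan, On the statistical optimality of optimal decision trees, arXiv:2603.05340, 2026.
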